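\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{tgpagella}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ov}{ov}

\title{A short proof of the sharp threshold for alignment\\ of graphs with Gaussian weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two complete graphs on $n$ vertices carry standard Gaussian edge weights, which have correlation $\rho$ along a hidden uniform permutation $\pi^*$. Ganassali \cite{Gan22} proved that the MAP estimator equals $\pi^*$ with high probability if $n\rho^2\geq(4+\eps)\log n$, and that every estimator fails with high probability if $n\rho^2\leq 4\log n-\log\log n-\omega(1)$. We give a short and self-contained proof of both statements.

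The proof also sharpens them. Exact recovery is possible if $n\rho^2\geq 4\log n+\omega(1)$, and impossible if $n\rho^2\leq 4\log n-4-\eps$.

For achievability, we subtract from the score of each permutation the multiple of the true score that centers it. One Chernoff bound and one union bound then cover all permutations, whatever their distance to $\pi^*$. The converse follows from a change of measure and Chebyshev's inequality.
\end{abstract}

\section*{Introduction}

\paragraph*{Aligning databases}
Suppose that two anonymized databases hold correlated data on the same $n$ individuals. \emph{How much correlation is needed to match every individual correctly?} This question underlies de-anonymization attacks such as that of \cite{NS08}. When the data attached to an individual is a Gaussian feature vector, the best matching solves a linear assignment problem, whose limits were found in \cite{DCK19}. We are concerned with data attached to \emph{pairs} of individuals. The databases are then weighted graphs, and the assignment problem is quadratic.

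\paragraph*{The correlated Gaussian Wigner model}
We use the model of \cite{DMWX21}. Let $N=\binom n2$, and view a weighted graph on $[n]=\{1,\ldots,n\}$ as a vector of $\dR^N$ indexed by the edges. For such a vector $B$ and a permutation $\pi\in\cS_n$, set $B^\pi_{\{i,j\}}:=B_{\{\pi(i),\pi(j)\}}$. Let $A,H$ be standard Gaussian vectors of $\dR^N$ and let $\pi^*$ be uniform in $\cS_n$, all three independent. Given $\rho=\rho_n\in[0,1]$, define $B$ by
\begin{equation}\label{eq:model}
B^{\pi^*}=\rho A+\sqrt{1-\rho^2}\,H .
\end{equation}
The task is to recover $\pi^*$ from $(A,B)$.

\paragraph*{Earlier proofs}
The threshold for exact recovery is $n\rho^2\sim4\log n$ \cite{Gan22}, the same as for detection \cite{WXY23}. The difficulty on the positive side is that a plain union bound needs $n\rho^2\geq (8+o(1))\log n$, because of the permutations far from $\pi^*$.

Ganassali \cite{Gan22} therefore treats near and far permutations separately. He controls the conditional covariances of their energies uniformly over pairs of permutations, bounds these covariances from below by a combinatorial argument, and compares the far energies with an equicorrelated Gaussian vector. His converse is a second moment computation on transpositions, which needs sharp bivariate Gaussian tail estimates.

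Wu, Xu and Yu \cite{WXY22} gave another proof of achievability, which extends to Erd\H{o}s--R\'enyi graphs. It also has a near and a far regime. It computes moment generating functions along the orbits of the edge permutation, and in the far regime it controls the planted part of the score uniformly over sets of fixed points. They rule out even partial recovery when $n\rho^2\leq(4-\eps)\log n$, using a truncated second moment and the I-MMSE formula.

The threshold also follows from later results on several graphs \cite{VM25} and on graphs with vertex features \cite{AG26,HTY26}. The proofs in \cite{VM25,AG26} estimate the posterior partition function, starting from concentration bounds that are uniform over permutations, while \cite{HTY26} keeps the two regimes. The sharp converses for exact recovery in \cite{AG26,HTY26} are again second moment arguments on transpositions.

\subsection*{Main results}
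We prove the following two statements in model \eqref{eq:model}.

\begin{theorem}[Achievability part]\label{thm:ach}
If
\begin{equation}\label{eq:ach}
n\rho^2\geq 4\log n+\omega(1),
\end{equation}
then the MAP estimator equals $\pi^*$ with probability $1-o(1)$.
\end{theorem}

\begin{theorem}[Converse part]\label{thm:conv}
If, for some fixed $\eps>0$ and all large $n$,
\begin{equation}\label{eq:conv}
n\rho^2\leq 4\log n-4-\eps,
\end{equation}
then every estimator $\hat\pi=\hat\pi(A,B)$ satisfies $\dP(\hat\pi=\pi^*)=o(1)$.
\end{theorem}

These contain Theorems 1 and 2 of \cite{Gan22}, which reach the same conclusions under the stronger hypotheses $n\rho^2\geq(4+\eps)\log n$ and $n\rho^2\leq4\log n-\log\log n-\omega(1)$. They confine the transition to the window $n\rho^2=4\log n+O(1)$, for which we know of no earlier proof.

\paragraph*{Ideas of the proofs and their sources}
The score of a permutation is a bilinear form in $(A,B)$, given by a permutation matrix acting on edges. Our main step is to replace this matrix by its traceless part. The resulting tail bound depends on the permutation only through its number of fixed edges, and gives the constant $4$ at all distances at once. The only conditioning is on a single sum of i.i.d.\ variables being not much below its mean. There is no division into regimes, no uniform concentration estimate, no Gaussian comparison and no computation along orbits.

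That the union bound fails because of fluctuations shared by many permutations is already understood in \cite{Gan22,WXY22}. Our way of removing them is modeled on Berlekamp's tangential bound in coding theory \cite{Ber80,SS06}, which sets aside the noise in the direction of the transmitted codeword before taking a union bound. The tail bound itself is a standard computation for Gaussian quadratic forms, as in \cite{LM00}.

The proof of Theorem \ref{thm:conv} is the classical strong converse argument of channel coding \cite{Wol57,VH94}. Comparisons between information and the entropy of $\pi^*$ appear in \cite{HM20} and \cite[Remark 1]{WXY22}. Our observation is that the strong converse form of this comparison is precise enough to supersede the analysis of transpositions.

\subsection*{Paper organization}
Section \ref{sec:prelim} recalls the MAP estimator and proves the tail bound. Theorem \ref{thm:ach} is proved in Section \ref{sec:ach} and Theorem \ref{thm:conv} in Section \ref{sec:conv}. Appendix \ref{app}, which neither theorem uses, draws a consequence for partial recovery.

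\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notations}
Throughout, $n\geq4$, limits are taken as $n\to\infty$, and $\omega(1)$ stands for a sequence tending to $+\infty$. We write $x_+=\max(x,0)$.

\paragraph*{Linear algebra}
Vectors carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Frobenius and operator norms of a matrix $M$ are $\|M\|_F$ and $\|M\|_{\op}$. Multiplying $M$ on either side by a matrix of operator norm at most $1$ increases neither of them.

\paragraph*{Permutations}
Let $d_\sigma$ be the number of points moved by $\sigma\in\cS_n$. Choosing these points and then their images gives
\begin{equation}\label{eq:count}
\sharp\{\sigma\in\cS_n:\ d_\sigma=d\}\leq\binom nd\,d!\leq n^d .
\end{equation}

\subsection{MAP estimation, score of a permutation}
Define the \emph{score} of $\pi$ as
\[
S(\pi):=\langle A,B^\pi\rangle .
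\]
For $\rho<1$, the posterior probability of $\pi$ is proportional to $\exp\big(-\frac{\|B^\pi-\rho A\|^2}{2(1-\rho^2)}\big)$. For $\rho=1$, the posterior is supported on the permutations with $B^\pi=A$. Since $\|B^\pi-\rho A\|^2=\|B\|^2+\rho^2\|A\|^2-2\rho S(\pi)$, for every $\rho\in(0,1]$ the maximum a posteriori estimator $\hat\pi_{\mathrm{MAP}}$ is a maximizer of $S$. Ties may be broken in any way.

The true score $S(\pi^*)$ is a sum of $N$ i.i.d.\ variables with mean $\rho$ and variance $1+\rho^2\leq2$. Set
\[
\theta:=\rho-n^{-3/4},\qquad \cA:=\{S(\pi^*)\geq\theta N\}.
\]
Chebyshev's inequality gives
\begin{equation}\label{eq:A}
\dP(\cA^c)\leq 2n^{3/2}/N=o(1).
\end{equation}

\subsection{Control of traceless bilinear forms}

\begin{lem}\label{lem:tail}
Let $(A,B)$ be a centered Gaussian vector of $\dR^{2N}$ with covariance $C=\left(\begin{smallmatrix}I&\rho I\\ \rho I&I\end{smallmatrix}\right)$. Let $M$ be an $N\times N$ matrix with $\Tr M=0$ and $\|M\|_{\op}\leq1$. Then, for $0\leq\theta\leq\rho\leq1$,
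\[
\dP\left(\langle A,MB\rangle\geq\theta\|M\|_F^2\right)\leq\exp\left(-\frac{\theta^2\|M\|_F^2}{2(1+5\rho)}\right).
\]
\end{lem}

\begin{proof}
Put $D=\|M\|_F^2$, $K=\left(\begin{smallmatrix}0&M\\ M^T&0\end{smallmatrix}\right)$ and $R=(C/(1+\rho))^{1/2}$, so that $\|R\|_{\op}=1$. The variable $Y=\langle A,MB\rangle/(1+\rho)$ has the law of $\frac12 g^TRKRg$, with $g$ a standard Gaussian vector. It therefore has the law of $\frac12\sum_i\lambda_ig_i^2$, where the $\lambda_i$ are the eigenvalues of the symmetric matrix $RKR$. These satisfy
\[
\sum_i\lambda_i=2\,\dE Y=\frac{2\rho\Tr M}{1+\rho}=0,\qquad
|\lambda_i|\leq\|K\|_{\op}\leq1,\qquad
\sum_i\lambda_i^2\leq\|K\|_F^2=2D .
\]
For $|x|\leq s<1$, the power series of the logarithm gives $-\log(1-x)\leq x+\frac{x^2}{2(1-s)}$. Hence, for $0\leq s<1$,
\[
\log\dE e^{sY}=-\frac12\sum_i\log(1-s\lambda_i)\leq\frac{s^2D}{2(1-s)} .
\]
For $u\geq0$, the Chernoff bound with $s=u/(1+u)$ yields $\dP(Y\geq uD)\leq\exp\big(-\frac{u^2D}{2(1+u)}\big)$. It remains to take $u=\theta/(1+\rho)$, for which
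\[
\frac{u^2}{1+u}=\frac{\theta^2}{(1+\rho)(1+\rho+\theta)}\geq\frac{\theta^2}{1+5\rho}.\qedhere
\]
\end{proof}

\section{Achievability result}\label{sec:ach}

\subsection{Centering the scores}
The next proposition says that, on $\cA$, each misplaced vertex costs at least a fixed amount in the exponent, however many such vertices there are.

\begin{prop}\label{prop:key}
For every $\rho\in[0,1]$ and every $\sigma\in\cS_n$,
\[
\dP\big(S(\pi^*\circ\sigma)\geq S(\pi^*),\ \cA\big)\leq e^{-\kappa d_\sigma},
\qquad\text{where}\quad
\kappa:=\frac{(n-3)\,\theta_+^2}{4(1+5\rho)} .
\]
\end{prop}

\begin{proof}
We may assume $\theta>0$, since otherwise $\kappa=0$. As $B^{\pi^*\circ\sigma}=(B^{\pi^*})^\sigma$, the event depends only on $(A,H)$, so we may also assume $\pi^*=\id$.

Let $\Sigma$ be the $N\times N$ permutation matrix of the map $x\mapsto x^\sigma$. Its trace $F$ is the number of edges fixed by $\sigma$. Define
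\begin{equation}\label{eq:M}
r:=\frac FN\in[0,1],\qquad M:=\frac{\Sigma-rI}{1+r}.
\end{equation}
Then $\Tr M=0$, $\|M\|_{\op}\leq1$, and
\[
\|M\|_F^2=\frac{N-2rF+r^2N}{(1+r)^2}=N\,\frac{1-r}{1+r}.
\]
If $S(\sigma)\geq S(\id)\geq\theta N$, then
\[
\langle A,MB\rangle=\frac{S(\sigma)-rS(\id)}{1+r}\geq\frac{1-r}{1+r}\,S(\id)\geq\theta\|M\|_F^2 .
\]
By Lemma \ref{lem:tail}, it is thus enough to show that $\|M\|_F^2\geq(n-3)d_\sigma/2$.

Write $d=d_\sigma$ and $k=n-d$. A fixed edge joins either two fixed points or two points exchanged by $\sigma$, so $2F\leq k(k-1)+d$. It follows that
\[
2(N-F)\geq d(n+k-2)\qquad\text{and}\qquad 2(N+F)\leq n^2+k^2-2k\leq n(n+k).
\]
Therefore
\[
\|M\|_F^2=N\,\frac{N-F}{N+F}\geq\frac{(n-1)d}{2}\cdot\frac{n+k-2}{n+k}
\geq\frac{(n-1)d}{2}\left(1-\frac2n\right)\geq\frac{(n-3)d}{2}.\qedhere
\]
\end{proof}

\begin{rem}
For small $\rho$, a Chernoff bound on $S(\sigma)-S(\id)$ has exponent about $\frac{\rho^2N}{2}\cdot\frac{1-r}{2}$. Centering replaces it by $\frac{\rho^2N}{2}\cdot\frac{1-r}{1+r}$. The two agree near the identity, where $r\approx1$. For derangements, where $r\approx0$, the second is twice the first. This is the factor between the constants $8$ and $4$.
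\end{rem}

\subsection{The first moment method}
When $n\rho^2=O(\log n)$, the bounds $\rho^2-2\rho n^{-3/4}\leq\theta_+^2\leq\rho^2$ give
\begin{equation}\label{eq:kappa}
\kappa=\frac{n\rho^2}{4}+O\big(\rho^2+n^{1/4}\rho+n\rho^3\big)=\frac{n\rho^2}{4}+o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
By \eqref{eq:ach}, $n\rho^2\geq4\log n+a_n$ for some $a_n\to\infty$ with $a_n\leq\log n$. Both $\theta_+$ and $\theta_+/(1+5\rho)$ are nondecreasing in $\rho$, hence so is $\kappa$. Evaluating \eqref{eq:kappa} at $n\rho^2=4\log n+a_n$ thus shows that $\kappa\geq\log n+a_n/4-o(1)$, so that $ne^{-\kappa}\to0$.

If the MAP estimator fails, then $S(\pi^*\circ\sigma)\geq S(\pi^*)$ for some $\sigma\neq\id$. By Proposition \ref{prop:key}, \eqref{eq:count} and \eqref{eq:A},
\[
\dP(\hat\pi_{\mathrm{MAP}}\neq\pi^*)\leq\dP(\cA^c)+\sum_{d=2}^n\big(ne^{-\kappa}\big)^d=o(1).\qedhere
\]
\end{proof}

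\section{Converse bound: a change of measure}\label{sec:conv}
Assume \eqref{eq:conv}, so that $\rho^2\leq 4\log n/n$, and take $n$ large enough that $\rho<1$. Let $\dQ$ be the law under which $A$ and $B$ are independent standard Gaussian vectors. Given $\pi^*=\pi$, the pair $(A,B)$ has density
\[
L_\pi:=(1-\rho^2)^{-N/2}\exp\left(\frac{\|B^\pi\|^2}{2}-\frac{\|B^\pi-\rho A\|^2}{2(1-\rho^2)}\right)
\]
with respect to $\dQ$. We show that $L_{\pi^*}$ is too small to single out one candidate among $n!$.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By \eqref{eq:model},
\[
\log L_{\pi^*}=-\frac N2\log(1-\rho^2)+\frac12\sum_e\left((B_e^{\pi^*})^2-H_e^2\right).
\]
The $N$ terms of the sum are i.i.d.\ and centered. The standard Gaussian variables $B_e^{\pi^*}$ and $H_e$ have correlation $\sqrt{1-\rho^2}$, so their squares have covariance $2(1-\rho^2)$, and each term has variance $2+2-4(1-\rho^2)=4\rho^2$. Hence
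\[
\dE\log L_{\pi^*}\leq\frac{n^2\rho^2}{4}+O(\log^2n),\qquad
\Var(\log L_{\pi^*})=N\rho^2=O(n\log n).
\]
By Chebyshev's inequality,
\begin{equation}\label{eq:T}
\dP(L_{\pi^*}>T)=o(1),\qquad\text{where}\quad T:=\exp\left(\frac{n^2\rho^2}{4}+n^{3/4}\right).
\end{equation}
On the other hand, for any estimator $\hat\pi$ the events $\{\hat\pi=\pi\}$ are disjoint, so
\[
\dP(\hat\pi=\pi^*,\ L_{\pi^*}\leq T)
=\frac1{n!}\sum_{\pi\in\cS_n}\dE_{\dQ}\left[L_\pi\mathbf 1_{\{\hat\pi=\pi,\ L_\pi\leq T\}}\right]\leq\frac{T}{n!}.
\]
(For a randomized estimator, first condition on its independent seed.) Finally, $n!\geq(n/e)^n$ and \eqref{eq:conv} give $T/n!\leq\exp(-\eps n/4+n^{3/4})=o(1)$.
\end{proof}

\begin{rem}
It was conjectured in \cite{Gan22}, and proved in \cite{WXY22}, that partial recovery has the same threshold $n\rho^2\sim4\log n$. Proposition \ref{prop:key} and \eqref{eq:T} give a short proof of this as well, again with a bounded window. It is presented in Appendix \ref{app}. We do not determine the behavior inside the window beyond Theorem \ref{thm:conv}.
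\end{rem}

\appendix

\section{Additional proof: impossibility of partial recovery}\label{app}
The \emph{overlap} $\ov(\pi,\pi')$ is the fraction of the points of $[n]$ at which $\pi$ and $\pi'$ agree. The proof below combines our two estimates with two standard tools for planted models: the Nishimori symmetry, and the lower bound on the partition function given by planting (see e.g.\ \cite{ZK16,MNSSZ23}).

\begin{prop}
If $n\rho^2\leq4\log n-\omega(1)$, then every estimator $\hat\pi$ satisfies $\dE[\ov(\hat\pi,\pi^*)]=o(1)$.
\end{prop}

\begin{proof}
Let $b:=\log n-n\rho^2/4$, so that $b\to\infty$. By \eqref{eq:kappa} and the definition of $T$,
\[
ne^{-\kappa}=e^{b+o(1)}\qquad\text{and}\qquad T/n!\leq e^{-bn+O(n)} .
\]
Let $Z:=\sum_\pi L_\pi$. The law of $(A,B)$ has density $Z/n!$ with respect to $\dQ$, so $\dP(Z<n!/n)\leq1/n$.

Given $(A,B)$, draw $\pi'$ from the posterior law $(L_\pi/Z)_\pi$, independently of $\pi^*$. Exchanging $\pi^*$ and $\pi'$ preserves the law of $(A,B,\pi^*,\pi')$. Hence $\dP(L_{\pi'}>T)=o(1)$ by \eqref{eq:T}, and for fixed $\delta\in(0,1)$,
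\[
\dP\big(\ov(\pi',\pi^*)\geq\delta\big)\leq2\,\dP\big(\ov(\pi',\pi^*)\geq\delta,\ S(\pi')\geq S(\pi^*)\big).
\]
At a cost of $o(1)$, we intersect the last event with $\cA$, $\{Z\geq n!/n\}$ and $\{L_{\pi'}\leq T\}$. Given $(A,B,\pi^*)$, each value $\pi^*\circ\sigma$ of $\pi'$ compatible with these events has probability at most $nT/n!$. Proposition \ref{prop:key} and \eqref{eq:count} then give
\begin{align*}
\dP\big(\ov(\pi',\pi^*)\geq\delta\big)
&\leq o(1)+\frac{2nT}{n!}\sum_{\sigma:\,d_\sigma\leq(1-\delta)n}\dP\big(S(\pi^*\circ\sigma)\geq S(\pi^*),\ \cA\big)\\
&\leq o(1)+\frac{2nT}{n!}\sum_{0\leq d\leq(1-\delta)n}\big(ne^{-\kappa}\big)^d
\leq o(1)+e^{-\delta bn+O(n)}=o(1).
\end{align*}
As $\delta$ is arbitrary, $\dE[\ov(\pi',\pi^*)]=o(1)$. Finally, put $p_{ij}:=\dP(\pi^*(i)=j\mid A,B)$. By the Cauchy--Schwarz inequality,
\[
\dE[\ov(\hat\pi,\pi^*)]=\dE\Big[\frac1n\sum_ip_{i,\hat\pi(i)}\Big]
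\leq\Big(\dE\Big[\frac1n\sum_{i,j}p_{ij}^2\Big]\Big)^{1/2}
=\big(\dE[\ov(\pi',\pi^*)]\big)^{1/2}=o(1).\qedhere
\]
\end{proof}

\end{document}
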